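# The Hardest Chord: Minimax Dynamic Regret with Strongly Convex Losses on Every Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Baby and Wang (2022) showed that, under strongly convex losses with bounded partial derivatives, a proper learner can attain dynamic regret $\tilde O(d^{1/3}n^{1/3}C_n^{2/3}\vee d)$ on any bounded convex set in $\mathbb R^d$. Here $n$ is the horizon and $C_n$ bounds the comparator's $L_1$ total variation. We determine how far this bound can be improved on each individual set. We prove a lower bound that depends only on the $L_1$ and $L_2$ lengths of the set's chords, and show that it is attained within a factor $O(\sqrt{\log d})$ for every set, horizon and budget. This factor is necessary for the simplex and disappears for ellipsoids. For long horizons, $d$ can be replaced by the largest ratio $\|z\|_1^2/\|z\|_2^2$ over chords $z$, and this is optimal up to absolute constants. An explicit proper algorithm matches the lower bound within a factor $O(\log(nd))$ without knowing the budget or the curvature.

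## 1 Introduction

In online convex optimization, a learner and an adversary interact for $n$ rounds. In round $t$ the learner picks $x_t$ from a convex set $\mathcal W\subset\mathbb R^d$, and the adversary then reveals a convex loss $f_t$. When the environment drifts, a fixed benchmark is too weak. One then measures the *dynamic regret* [3]
$$\mathrm{Reg}(u_{1:n})=\sum_{t=1}^n f_t(x_t)-f_t(u_t)$$
against sequences in $\mathcal W$ whose total variation $\mathrm{TV}(u_{1:n})=\sum_{t=2}^n\|u_t-u_{t-1}\|_1$ is at most $C_n$.

Baby and Wang [2] consider losses that are strongly convex in $L_2$ and have gradients bounded in $L_\infty$. Their learner encloses $\mathcal W$ in a box, learns each coordinate separately, and projects back in $L_1$. Its regret is
$$\tilde O\big(d^{1/3}n^{1/3}C_n^{2/3}\vee d\big).\tag{1}$$
On a box, this matches the lower bound of [1] up to logarithms. On other sets it was only known to be optimal up to factors of the dimension [2, Section 4.2]. Indeed, (1) sees nothing of $\mathcal W$ beyond the enclosing box.

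We ask for the best possible bound on a given set $\mathcal W$. One might expect the answer to involve a volume or a metric entropy. It turns out to depend only on the *chords* of $\mathcal W$, the vectors in $\mathcal W-\mathcal W$. Our contributions are as follows.

- We prove a lower bound for every convex set in terms of its chords (Theorem 2). It shows, for instance, that (1) cannot be improved beyond logarithms even on the one-dimensional diagonal of the box.
- We match this bound within a factor $O(\sqrt{\ln(ed)})$, with no loss depending on $n$ or $C_n$ (Theorem 4). Once $C_n$ reaches the diameter, a single segment is therefore almost as hard as the whole set (Corollary 5). The factor cannot be improved (Proposition 6).
- We obtain the minimax regret up to absolute constants for all ellipsoids (Theorem 7), and for all convex sets at long horizons (Corollary 8).
- We give an explicit proper algorithm that is within a factor $O(\ln(1+nd))$ of optimal on every set (Theorem 11).

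**Notes on scope.** We keep the three norms of [2]: $L_\infty$ for gradients, $L_2$ for curvature and $L_1$ for variation. The losses need not be smooth. The sharpest upper bounds come from a minimax theorem and are not constructive. We do not treat exp-concave losses. Below, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants unless stated otherwise.

## 2 Related Work

**Dynamic regret with curved losses.** The rate $n^{1/3}C_n^{2/3}$ was obtained by improper learners in [1] and by proper ones in [2]. Later work simplified the analysis and covered exp-concave losses on general domains [5, 6, 7, 8]. In the Euclidean exp-concave setting, [9] found the worst case over domains up to logarithms.

For $H$-strongly convex losses, the Euclidean reductions of [7, 8] have no explicit dimension factor. The leading term in [8] is $\tilde O((G_2^4n/H)^{1/3}P^{2/3})$, where $G_2$ and $P$ are the Euclidean gradient bound and path length. In our setting $G_2^2$ can be $d$. Projecting gradients onto the span of the chords reduces it to the quantity $\kappa$ of Corollary 8. Together with (1), this gives the dimension factor $\min\{d^{1/3},\kappa^{2/3}\}$, whereas we show that the correct factor is $\kappa^{1/3}$.

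Ignoring curvature, fixed share [10] with the reduction of [11] gives $\tilde O(\sqrt{nD(D+C_n)})$ on a set of $L_1$ diameter $D$. All these bounds can be polynomially loose at once (Example 10). We know of no earlier matching bounds for an arbitrary given set that track the dimension.

**Lower bounds.** Random signs, moving quadratic centers and independent blocks are standard devices [4, 12]. Our use of chords follows the statistical idea of a hardest one-dimensional subproblem [13], which was developed for estimating a single linear functional.

**Bayesian analyses of regret.** Bounding regret by the decrease of a concave function of the posterior goes back to [14]. General potentials and minimax duality appear in [15], and changing environments in [16]. The Gaussian isoperimetric function governs the variation of bounded martingales [17]. Comparing maxima of independent vectors with their random sums is a classical tool for subspaces of $L_p$ [18]. Our new step is to show that the uncertainty in all threshold events of a posterior can be charged to chords.

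**Algorithmic tools.** Our explicit learner uses the projection reduction of [11], a fixed-share type update [10], surrogate losses centered at the played point as in [19], and the doubling rule of [20]. Level sets were used to handle $L_1$ variation in [21].

## 3 A gentle start: Games on a chord

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with $L_1$ diameter $D>0$. Fix $H>0$.

**Assumption A1:** Each loss comes with a choice of subgradients such that, for all $x,u\in\mathcal W$,
$$\|\nabla f_t(x)\|_\infty\le1,\qquad f_t(u)\ge f_t(x)+\langle\nabla f_t(x),u-x\rangle+\tfrac H2\|u-x\|_2^2 .$$

**Assumption A2:** Every chord $z$ satisfies $H\|z\|_\infty\le 1/2$.

A general gradient bound is handled by rescaling the losses. In [2], A1 is imposed on the whole enclosing box, which already forces $H\|z\|_\infty\le2$. So A2 only changes a constant.

Let $R_n(\mathcal W,C_n)$ be the smallest expected regret that a proper learner can guarantee against all loss sequences satisfying A1 and all comparators with $\mathrm{TV}(u_{1:n})\le C_n$.

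**Definition 1 (chord profile).** For $\beta>0$, let
$$\Xi(\beta)=\max_{z\in\mathcal W-\mathcal W}\Big\{\beta\|z\|_1-\tfrac H2\|z\|_2^2\Big\}.$$
Define $\Phi_n(C_n)=S_n+T_n(C_n)$, where
$$S_n=\sum_{t=1}^n\Xi(t^{-1/2}),\qquad T_n(C_n)=\max_{L\in[n]}\ \min\big\{n\,\Xi(L^{-1/2}),\ C_n\sqrt L\big\}.$$

The term $S_n$ is the price of locating a fixed comparator, and $T_n$ is the price of following its movement.

**Theorem 2.** *For every $\mathcal W$, $n\ge1$ and $C_n\ge0$,*
$$R_n(\mathcal W,C_n)\ \ge\ \frac{S_n}{864}\vee\frac{T_n(C_n)}{64}\ \ge\ \frac{\Phi_n(C_n)}{928}.$$

**Remark 3 (improper learners).** The proof uses an oblivious adversary and quadratic losses defined on $\mathbb R^d$. It applies unchanged to randomized learners that predict outside $\mathcal W$.

### 3.1 Key insight behind the proof of Theorem 2

Fix a chord $z$. In each round the adversary draws one random sign and uses it in every coordinate, aligned with $\mathrm{sign}(z)$. After $L$ rounds, the better end of the chord has gained about $\sqrt L\|z\|_1$ and paid about $LH\|z\|_2^2$ for curvature. The best chord thus yields regret of order $L\,\Xi(L^{-1/2})$.

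Repeating this game until the horizon or the budget runs out gives $T_n$. Playing it at geometrically growing lengths, inside a weighted sum of chords, gives $S_n$. The details are in Appendix B.

## 4 Performance guarantees for general convex sets

Our main result is that no adversary can do much better. The proofs for this section are in Appendix C.

**Theorem 4.** *For every $\mathcal W$ and $n$, there is a deterministic proper learner such that, for all losses satisfying A1 and all comparators in $\mathcal W$,*
$$\mathrm{Reg}(u_{1:n})\le O\big(\sqrt{\ln(ed)}\big)\cdot\Phi_n\big(\mathrm{TV}(u_{1:n})\big).$$

**Corollary 5 (hardest chord).** *If $C_n\ge D$, then some segment $\mathcal S\subseteq\mathcal W$ satisfies*
$$R_n(\mathcal W,C_n)\le O\big(\sqrt{\ln(ed)}\big)\cdot R_n(\mathcal S,C_n).$$

The factor in both statements is of the best possible order.

**Proposition 6.** *Let $\mathcal W$ be the probability simplex in dimension $d=4^b$, where $b\ge4$, and let $H=1/2$. Let $C_n=2M$ for a positive integer $M$, and let $n\le d$ be a multiple of $Mb$. Then*
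$$R_n(\mathcal W,C_n)\ge\frac{\sqrt b}{48}\,\Phi_n(C_n),$$
*while every segment $\mathcal S\subseteq\mathcal W$ has $R_n(\mathcal S,C_n)=O(\Phi_n(C_n))$.*

### 4.1 Ellipsoids and the effective dimension

Consider a set $\mathcal L=\{z\in\mathcal V:z^\top Qz\le1\}$, where $\mathcal V$ is a linear subspace and $Q\succeq0$. Define $\Xi_{\mathcal L}$ as in Definition 1, with the maximum taken over $\mathcal L$.

**Theorem 7.** *Suppose $\mathcal W-\mathcal W\subseteq\mathcal L$. For every $\lambda>0$, some deterministic proper learner guarantees*
$$\mathrm{Reg}(u_{1:n})\le\lambda\,\mathrm{TV}(u_{1:n})+O\Big(\sum_{t=1}^n\Xi_{\mathcal L}(t^{-1/2})+n\,\Xi_{\mathcal L}(1/\lambda)\Big).$$
*If $\Xi_{\mathcal L}=\Xi$, then $R_n(\mathcal W,C_n)=\Theta(\Phi_n(C_n))$. This holds in particular when $\mathcal W$ is a segment or an ellipsoid of any orientation.*

Taking $Q=0$ identifies the quantity that should replace $d$ in (1).

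**Corollary 8 (effective dimension).** *Let $\kappa=\max\|z\|_1^2/\|z\|_2^2$ over nonzero chords. Then $\dim\mathcal W\le\kappa\le d$, and for all $n$ and $C_n$,*
$$R_n(\mathcal W,C_n)=O\Big(\frac\kappa H\ln(en)+\Big(\frac{\kappa n}{H}\Big)^{1/3}C_n^{2/3}\Big).$$
*The reverse inequality holds, also with an absolute constant, once $n$ and $n/C_n$ exceed a threshold depending on $\mathcal W$ and $H$.*

**Example 9 (the diagonal is as hard as the box).** Let $4HB\le1$. Let $\mathcal W\subseteq[-B,B]^d$ contain the diagonal $\{y\mathbf 1:|y|\le B\}$, and let $\mathcal L$ be the Euclidean ball of radius $2B\sqrt d$. The inequality $\|z\|_1\le\sqrt d\|z\|_2$ is an equality on the diagonal, so
$$\Xi(\beta)=\Xi_{\mathcal L}(\beta)=d\max_{0\le y\le2B}\big(\beta y-\tfrac H2y^2\big).$$
Hence all convex sets between the diagonal and the box have the same minimax regret up to absolute constants, for every $n$ and $C_n$.

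**Example 10 (exponents between 1/3 and 1/2).** Let $a>1/2$, $H=1/2$, $d\ge n^{1/(2a+1)}$ and $\mathcal W=\{x:\sum_i i^{2a}x_i^2\le1/4\}$. For $C_n\le n$, with constants depending only on $a$,
$$R_n(\mathcal W,C_n)=\Theta\Big(n^{\frac1{2a+1}}+n^{\frac{2a+1}{6a+1}}C_n^{\frac{4a}{6a+1}}\Big).$$
For $a=1$, $d=n$ and $C_n=1$, the rate is $n^{3/7}$. Here (1) is linear in $n$, and ignoring curvature gives $n^{1/2}$.

### 4.2 Road map for the proof of Theorem 4

By minimax duality, we may assume that the losses and the comparator have a known joint law. The learner plays the posterior mean of $u_t$, which lies in $\mathcal W$. Its expected regret in a round is at most the $L_1$ distance by which the new loss moves this mean, minus $H/2$ times the posterior variance.

We split the $L_1$ distance over the threshold events $\{u_t[i]>\theta\}$. Lemma 15 bounds the movement of the posterior probability $p$ of one event. It charges $\lambda$ whenever the event changes its truth value, and these charges add up to $\lambda\,\mathrm{TV}(u_{1:n})$. It also charges a function of $p$ in each round.

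Summing the latter charges without paying for $d$ is the main difficulty, because rare events are charged much more than their probability. Lemma 16 handles events of probability at most $1/m$ by averaging $m$ independent posterior chords. By convexity, the average is again a chord. Its $L_1$ norm still accounts for the rare events, while its expected squared $L_2$ norm is $m$ times smaller. The charges are therefore controlled by $\Xi$ and the posterior variance (Lemma 17), and strong convexity cancels the variance.

## 5 Performance guarantees for an explicit algorithm

The threshold decomposition also gives a concrete learner. Translate $\mathcal W$ into $[0,D]^d$, and set
$$N=nd,\qquad \delta=D/N,\qquad \alpha=1/N,\qquad \Lambda=\ln(1+N).$$
For $(i,j)\in[d]\times[N]$, let $e_{ij}(x)$ be $x[i]/\delta-j+1$ clipped to $[0,1]$. The map $\rho(p)=\ln\frac{p+\alpha}{1-p+\alpha}$ is an increasing bijection from $[0,1]$ to $[-\Lambda,\Lambda]$.

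> **Threshold learner.** Inputs: $\lambda\ge1$ and $x_0\in\mathcal W$. Set $p_{1,ij}=e_{ij}(x_0)$ and $\eta_t=(400+\min\{\lambda^2,t/\Lambda\})^{-1/2}$. In round $t$:
>
> 1. Set $y_t[i]=\delta\sum_jp_{t,ij}$, and play an $L_1$ projection $x_t$ of $y_t$ onto $\mathcal W$.
> 2. Let $\nu_t$ be a subgradient at $y_t$ of the $L_1$ distance to $\mathcal W$. Set $\tilde g_t=\nabla f_t(x_t)+\nu_t$.
> 3. Set $\hat b_{t,ij}=\lfloor e_{ij}(x_t)\rfloor$ and $\gamma_{t,ij}=\tilde g_t[i]+20\eta_t(1-2\hat b_{t,ij})$.
> 4. Define $p_{t+1,ij}$ by setting $\rho(p_{t+1,ij})$ to $\rho(p_{t,ij})-\eta_t\gamma_{t,ij}$, clipped to $[-\Lambda,\Lambda]$.

**Theorem 11.** *Aggregating $O(\ln(en))$ copies of the threshold learner as in Lemma 14 gives a proper algorithm with*
$$\mathrm{Reg}(u_{1:n})\le O\big(\ln(1+nd)\big)\cdot\Phi_n\big(\mathrm{TV}(u_{1:n})\big)$$
*for all comparators in $\mathcal W$. The algorithm does not use $C_n$, $H$ or $\Xi$.*

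Per round, each copy needs $O(nd^2)$ elementary operations and the projection and subgradient already used in [2]. The proof is in Appendix D.

## 6 Conclusion and future work

In the setting of [2], the chords of the decision set determine the minimax dynamic regret within a factor $O(\sqrt{\ln(ed)})$. This factor is sharp in the worst case, but we do not locate the value within that range for every set. A second open problem is the analogous characterization for exp-concave losses. There the static regret already grows with the affine dimension, so chords alone cannot give the answer.

## A Preliminaries

We use the following case of Fan's minimax theorem [22]. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $F(x,y)$ is convex and continuous in $x$ and affine in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

The set of chords is convex and symmetric, so shrinking or averaging chords gives a chord. By A1, each loss is $1$-Lipschitz in $L_1$. Hence every proper learner has regret at most $nD$.

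**Lemma 12 (scaling).** *Let $\beta>0$.*

*(a) For $a\ge1$, we have $0<a\,\Xi(\beta)\le\Xi(a\beta)\le a^2\,\Xi(\beta)$. The same holds for $\Xi_{\mathcal L}$.*

*(b) A chord $z$ attaining $\Xi(\beta)$ satisfies $\Xi(\beta)\le\beta\|z\|_1$ and $H\|z\|_2^2\le\beta\|z\|_1$.*

*(c) $\Xi(\beta)<\beta D$ and $\Xi(1)\ge3D/4$.*

*Proof.* Write $F_\beta(z)=\beta\|z\|_1-\frac H2\|z\|_2^2$, which is positive for short nonzero chords. Part (a) follows from $aF_\beta(z)\le F_{a\beta}(z)=a^2F_\beta(z/a)$. In (b), the first claim is immediate. The second says that $s\mapsto F_\beta(sz)$, which is maximized over $[0,1]$ at $s=1$, has nonnegative derivative there. For (c), use $H>0$ and the bound $\frac H2\|z\|_2^2\le\frac14\|z\|_1$ from A2. ∎

Our upper bounds are first proved in terms of
$$\Psi(\lambda,C)=S_n+\lambda C+n\,\Xi(1/\lambda).$$

**Lemma 13 (balancing).** *For every $C\ge0$, either $nD\le\frac43T_n(C)$, or some $\lambda\in[1,\sqrt n]$ has $\Psi(\lambda,C)\le4\Phi_n(C)$. If $C\ge D$, then also $S_n\le6T_n(C)$.*

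*Proof.* If $C>n\Xi(1)$, then $T_n(C)\ge n\Xi(1)$, which is at least both $S_n$ and $3nD/4$.

Otherwise, let $L$ be the largest element of $[n]$ with $C\sqrt L\le n\Xi(L^{-1/2})$, and put $\lambda=\sqrt L$. Then $\Psi(\lambda,C)\le S_n+2n\Xi(L^{-1/2})$.

If $L=n$, this is at most $3S_n$. By Lemma 12(c), this case requires $C<D$.

If $L<n$, then maximality and Lemma 12(a) give
$$T_n(C)\ge n\Xi((L+1)^{-1/2})\ge\tfrac12n\Xi(L^{-1/2}),$$
so $\Psi(\lambda,C)\le S_n+4T_n(C)$. When $C\ge D$, we also get
$$S_n\le\sum_{t\le L}D/\sqrt t+n\Xi(L^{-1/2})\le2C\sqrt L+n\Xi(L^{-1/2})\le6T_n(C).\qquad∎$$

**Lemma 14 (adapting to the budget).** *Let $\Gamma\ge1$. Suppose that for each $\lambda\in[1,\sqrt n]$, a deterministic proper learner guarantees $\mathrm{Reg}(u_{1:n})\le\Gamma\,\Psi(\lambda,\mathrm{TV}(u_{1:n}))$. Then a single such learner guarantees $\mathrm{Reg}(u_{1:n})\le O(\Gamma)\,\Phi_n(\mathrm{TV}(u_{1:n}))$.*

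*Proof.* Let $\Delta=n\Xi(n^{-1/2})$, so that $\Delta\ge\Xi(1)\ge3D/4$. For a chord $z$, define $s\in(0,1]$ by
$$s^2=\frac{\Delta/n}{\Delta/n+\frac H2\|z\|_2^2}.$$
Applying Definition 1 to $sz$ gives $s\|z\|_1/\sqrt n\le2\Delta/n$. Squaring,
$$\|z\|_1^2\le4\Delta\big(\Delta/n+\tfrac H2\|z\|_2^2\big).\tag{2}$$

Run the learners with $\lambda_j=2^{-j}\sqrt n$, for integers $0\le j\le\log_2\sqrt n$. Combine them by exponential weights with rate $\eta$ and prior proportional to $2^{-j}$. Let $X$ be a prediction drawn from the current weights, and play $x_t=\mathbb EX$. Define the gap
$$r_t=f_t(x_t)+\eta^{-1}\ln\mathbb Ee^{-\eta f_t(X)}\le D .$$
Start with $\eta=1/D$. Whenever the gaps in the current epoch sum to more than $1/\eta$, halve $\eta$ and reset the weights. The underlying learners are never reset.

Let $v=\mathbb E\|X-x_t\|_2^2$, and let $X'$ be an independent copy of $X$. By A1, $f_t(x_t)\le\mathbb Ef_t(X)-Hv/2$. By (2),
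$$\mathrm{Var}\,f_t(X)\le\tfrac12\mathbb E\|X-X'\|_1^2\le2\Delta(\Delta/n+Hv).$$
Since $\eta D\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$,
$$r_t\le\eta\,\mathrm{Var}\,f_t(X)-Hv/2 .$$
So $r_t\le\Delta/(2n)$ once $1/\eta\ge4\Delta$, and no further reset occurs. Thus $1/\eta\le8\Delta$ throughout.

The prior weight of learner $j$ is at least $2^{-j-1}$. In one epoch, our loss therefore exceeds its loss by at most
$$(j+1)/\eta+1/\eta+D\le(j+3)/\eta.$$
Summing over epochs and using Lemma 12(a), the total excess is at most
$$16\Delta(j+3)\le48\cdot2^j\Delta\le48\,n\Xi(1/\lambda_j).$$
Every $\lambda\in[1,\sqrt n]$ has a grid point $\lambda_j\in[\lambda,2\lambda]$, for which $\Psi(\lambda_j,C)\le2\Psi(\lambda,C)$. Lemma 13 and the trivial bound $nD$ finish the proof. ∎

## B Proofs for Section 3

*Proof of Theorem 2.* Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For a center $w\in\mathcal W$ and a direction $z$, we use the loss
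$$f_t(x)=\tfrac{\epsilon_t}2\langle\mathrm{sign}(z),x-w\rangle+\tfrac H2\|x-w\|_2^2,\tag{3}$$
or the *idle loss* $\frac H2\|x-w\|_2^2$. Both satisfy A1 because of A2. The center will always be determined before $\epsilon_t$ is drawn, so every learner has $\mathbb Ef_t(x_t)\ge0$. It suffices to exhibit comparators with negative expected loss.

For a block of $L$ rounds, let $\Sigma$ be the sum of its signs. Let $\varsigma$ be the sign of $\Sigma$, with ties broken by a fair coin. By Hölder's inequality,
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt L/2.$$

**The term $T_n$.** Fix $L\in[n]$. By Lemma 12(b), we can shrink a chord attaining $\Xi(L^{-1/2})$ to a chord $z$ with
$$\|z\|_1=\min\{\sqrt L\,\Xi(L^{-1/2}),\ C_nL/n\},\qquad H\|z\|_2^2\le\|z\|_1/\sqrt L .$$
Choose $w$ with $w\pm z/2\in\mathcal W$. Play $\lfloor n/L\rfloor$ blocks of $L$ losses (3), followed by idle losses.

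The comparator is $w-\varsigma z/4$ in each block and $w$ in the idle rounds. Its variation is at most $\lfloor n/L\rfloor\|z\|_1/2\le C_n$. Its expected loss in a block is at most
$$-\tfrac1{16}\sqrt L\|z\|_1+\tfrac1{32}LH\|z\|_2^2\le-\tfrac1{32}\sqrt L\|z\|_1 .$$
There are at least $n/(2L)$ blocks, so the expected regret is at least $\frac1{64}\min\{n\Xi(L^{-1/2}),C_n\sqrt L\}$. Maximizing over $L$ gives $T_n(C_n)/64$. This construction uses only one segment of $\mathcal W$.

**The term $S_n$.** Let $Q_k=4^k\,\Xi(2^{-k})$. By Lemma 12(a), $Q_k\le Q_{k+1}\le2Q_k$. Let $K$ be the largest integer with $\sum_{k=0}^K4^k\le n$, and let $J=\lfloor K/2\rfloor$. Since $n<4^{K+2}$, grouping the rounds into the intervals $[4^k,4^{k+1})$ gives
$$S_n\le3\sum_{k=0}^{K+1}Q_k\le9\sum_{k=0}^KQ_k\le18\sum_{j=0}^JQ_{K-2j}.\tag{4}$$

For $0\le j\le J$, put $\beta_j=2^{-(K-2j)}$ and $L_j=4^{K-j}$. Let $z_j$ attain $\Xi(\beta_j)$, and choose $m_j$ with $m_j\pm z_j/2\in\mathcal W$. Set
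$$v_j=\tfrac14\,2^{-j}z_j,\qquad\omega_j=\frac{2^{-j}}{\sum_{i=0}^J2^{-i}}\ge2^{-j-1},\qquad w=\sum_j\omega_jm_j .$$
For any $s_j\in[-1,1]$, the point $w+\sum_js_jv_j=\sum_j\omega_j(m_j+s_jv_j/\omega_j)$ lies in $\mathcal W$.

Play blocks $j=J,J-1,\dots,0$ in this order. Block $j$ has $L_j$ losses (3), with direction $z_j$ and center $w_j=w-\sum_{i>j}\varsigma_iv_i$. The comparator is the fixed point $u=w-\sum_i\varsigma_iv_i$. Any remaining rounds use the idle loss centered at $u$.

The signs $\varsigma_i$ are independent and uniform, and $u-w_j=-\sum_{i\le j}\varsigma_iv_i$. So the expected loss of $u$ in block $j$ is at most
$$-\tfrac14\sqrt{L_j}\|v_j\|_1+\tfrac H2L_j\sum_{i\le j}\|v_i\|_2^2 .$$
Now use $\sum_{j\ge i}L_j\le\frac43L_i$, the identity $\sqrt{L_j}\,v_j=z_j/(4\beta_j)$, and Lemma 12(b). The expected regret is at least
$$\sum_j\Big(\frac{\|z_j\|_1}{16\beta_j}-\frac{H\|z_j\|_2^2}{24\beta_j^2}\Big)\ge\frac1{48}\sum_j\frac{\|z_j\|_1}{\beta_j}\ge\frac1{48}\sum_jQ_{K-2j}.$$
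By (4), this is at least $S_n/864$. ∎

## C Proofs for Section 4

Write $\ell=\ln(ed)$ and $\bar p=\min\{p,1-p\}$. We use two functions on $[0,1]$:
$$I(p)=\mathbb E\big[\xi\,\mathbf 1\{\xi>\tau_p\}\big],\qquad h(p)=5\min\big\{\bar p^{3/4},\ \ell\,\bar p^{\,1-1/\ell}\big\}.$$
Here $\xi$ is standard normal and $\Pr(\xi>\tau_p)=\bar p$, so $I$ is the Gaussian isoperimetric function. Both functions are symmetric about $1/2$, vanish at $0$ and $1$, and are nondecreasing on $[0,1/2]$.

Differentiation gives $I''=-1/I$. With $m=I(p)/\bar p$, Jensen's inequality gives $\bar p\,e^{m^2}\le\mathbb Ee^{m\xi}=e^{m^2/2}$. Hence
$$I(p)\le\bar p\sqrt{2\ln(1/\bar p)}\le2\bar p^{3/4}.\tag{5}$$
Also,
$$\int_0^{1/2}\frac{dp}{h(p)}\le\frac15\int_0^1\big(p^{-3/4}+\ell^{-1}p^{1/\ell-1}\big)\,dp=1.\tag{6}$$

**Lemma 15 (tracking one bit).** *Let $b_1,\dots,b_n$ be random bits and let $(\mathcal F_t)$ be a filtration. Put $p_t=\mathbb E[b_t\mid\mathcal F_{t-1}]$ and $q_t=\mathbb E[b_t\mid\mathcal F_t]$. For every $\lambda>0$,*
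$$\sum_{t=1}^n\mathbb E|q_t-p_t|\le\lambda\sum_{t=2}^n\mathbb E|b_t-b_{t-1}|+\sum_{t=1}^n\mathbb E\Big[\frac{3I(p_t)}{\sqrt t}+\frac{2h(p_t)}\lambda\Big].$$

*Proof.* Let $\psi$ solve $\psi''=-1/h$ with $\psi(0)=\psi(1)=0$. By symmetry and (6), $0\le\psi(p)\le\bar p$. Define
$$\varphi_t=\min\{\sqrt t\,I,\ \lambda\psi\}.$$
This function is concave and lies between $0$ and $\lambda\bar p$, so it is $\lambda$-Lipschitz. Moreover $\varphi_0=0$ and $\varphi_t-\varphi_{t-1}\le I/\sqrt t$.

Condition on $\mathcal F_{t-1}$, and write $p=p_t$ and $q=q_t$, so that $\mathbb Eq=p$. We claim that
$$\mathbb E|q-p|\le\varphi_t(p)-\mathbb E\varphi_t(q)+\frac{2I(p)}{\sqrt t}+\frac{2h(p)}\lambda.\tag{7}$$
This is trivial if $p\in\{0,1\}$. By symmetry, assume $0<p\le1/2$. Let $\chi$ be whichever of $\sqrt t\,I$ and $\lambda\psi$ equals $\varphi_t$ at $p$, and let $k=|\chi''(p)|$. Since $\chi$ is concave and $|\chi''|\ge k$ on $(0,p]$,
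$$\varphi_t(q)\le\chi(q)\le\varphi_t(p)+\chi'(p)(q-p)-\tfrac k2(p-q)_+^2 .$$
Taking expectations and using $2y\le\frac k2y^2+\frac2k$, we get
$$\mathbb E|q-p|=2\,\mathbb E(p-q)_+\le\varphi_t(p)-\mathbb E\varphi_t(q)+2/k .$$
As $1/k$ is either $I(p)/\sqrt t$ or $h(p)/\lambda$, this proves (7).

Finally, because $\varphi_n\ge0$,
$$\sum_t\big[\varphi_t(p_t)-\varphi_t(q_t)\big]\le\sum_t(\varphi_t-\varphi_{t-1})(p_t)+\sum_{t\ge2}\big[\varphi_{t-1}(p_t)-\varphi_{t-1}(q_{t-1})\big].$$
The first sum on the right is at most $\sum_tI(p_t)/\sqrt t$. Each term of the second is at most
$$\lambda|p_t-q_{t-1}|=\lambda\,\big|\mathbb E[b_t-b_{t-1}\mid\mathcal F_{t-1}]\big|.$$
Summing (7) and taking expectations gives the lemma. ∎

In the next two lemmas, $U$ and $U'$ are independent, identically distributed points of $\mathcal W$. Write
$$\sigma^2=\mathbb E\|U-U'\|_2^2,\qquad p_i(\theta)=\Pr(U[i]>\theta),\qquad\mathcal E(F)=\sum_{i=1}^d\int_{\mathbb R}F(p_i(\theta))\,d\theta .$$

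**Lemma 16 (rare events are visible in a chord).** *Let $Z$ be the average of $m$ independent copies of $U-U'$. Then $Z$ is a chord, $\mathbb E\|Z\|_2^2=\sigma^2/m$, and*
$$\mathcal E\big(\min\{\bar p,1/m\}\big)\le4\,\mathbb E\|Z\|_1 .$$

*Proof.* The first claim follows from convexity, and the second from $\mathbb E[U-U']=0$.

Fix a coordinate $i$. Let $\mu$ be a median of $U[i]$, let $Y=U[i]-U'[i]$, and let $s(y)=\Pr(|Y|\ge y)$. For $y>0$,
$$s(y)=2\Pr(Y\ge y)\ge2\Pr(U[i]\ge\mu+y)\Pr(U'[i]\le\mu)\ge\Pr(U[i]\ge\mu+y).$$
In the same way, $s(y)\ge\Pr(U[i]\le\mu-y)$. Thus $\bar p_i(\mu\pm y)\le s(y)$.

Let $Y_1,\dots,Y_m$ be independent copies of $Y$. Since $1-(1-s)^m\ge\frac12\min\{1,ms\}$,
$$\int\min\{\bar p_i(\theta),1/m\}\,d\theta\le2\int_0^\infty\min\{s(y),1/m\}\,dy\le\frac4m\,\mathbb E\max_j|Y_j| .$$
Given the absolute values $|Y_j|$, the signs are independent and uniform. Condition also on the sign of a largest term. Jensen's inequality then gives
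$$\mathbb E\max_j|Y_j|\le\mathbb E\Big|\sum_jY_j\Big|=m\,\mathbb E|Z[i]|.$$
Summing over $i$ proves the lemma. ∎

**Lemma 17 (charging uncertainty to chords).** *Let $\beta>0$, and let $F$ satisfy $0\le F(p)\le\bar p^{3/4}$.*

*(a) If $A\ge1$ and $F(p)\le A\bar p$ whenever $\bar p\ge d^{-2}$, then $\beta\,\mathcal E(F)\le O(A)\,\Xi(\beta)+H\sigma^2/64$.*

*(b) If $\mathcal W-\mathcal W\subseteq\mathcal L$, then $\beta\,\mathcal E(F)\le O(1)\,\Xi_{\mathcal L}(\beta)+H\sigma^2/64$.*

*Proof.* It suffices to prove each bound with $O(1)H\sigma^2$ as its last term. Indeed, we can then apply that bound at $a\beta$ for a large absolute constant $a$, divide by $a$, and use Lemma 12(a).

For $k\ge0$, let $F_k(p)=\bar p\,\mathbf 1\{\bar p\le4^{-k}\}$, and let $Z_k$ be the average in Lemma 16 with $m=4^k$. Then
$$\mathcal E(F_k)\le4\,\mathbb E\|Z_k\|_1 .\tag{8}$$
Note also that $\bar p^{3/4}\le2^{(k+1)/2}F_k(p)$ when $\bar p\in(4^{-k-1},4^{-k}]$.

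(a) Let $k_0=\lfloor2\log_2A\rfloor$ and $k_1=\lfloor\log_2d\rfloor$. We claim that
$$F\le\sum_{k\le k_0}2^{(k+1)/2}F_k+\sum_{k\ge k_1}2^{(k+1)/2}F_k .\tag{9}$$
Let $\bar p\in(4^{-k-1},4^{-k}]$. If $k\le k_0$ or $k\ge k_1$, the term with index $k$ suffices. Otherwise $\bar p>4^{-k_1}\ge d^{-2}$, so $F(p)\le A\bar p\le2^{(k_0+1)/2}F_{k_0}(p)$. This proves (9).

Since $Z_k$ is a chord, (8) and Definition 1 give
$$\beta\,\mathcal E(F_k)\le4\Xi(\beta)+2\cdot4^{-k}H\sigma^2.$$
The first sum in (9) therefore contributes $O(A)\Xi(\beta)+O(H\sigma^2)$ to $\beta\,\mathcal E(F)$.

For the second sum, (8) and Cauchy–Schwarz give $\mathcal E(F_k)\le4\sqrt d\,2^{-k}\sigma$. Its contribution is $O(\beta\sigma\sqrt d\,2^{-k_1/2})=O(\beta\sigma)$. Some chord has Euclidean length at least $\sigma$, and we can shrink it to a chord $z$ of length exactly $\sigma$. Then
$$\beta\sigma\le\beta\|z\|_1\le\Xi(\beta)+H\sigma^2/2,$$
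which finishes (a).

(b) Let $Y=2^kZ_k\in\mathcal V$. It has the same second moment matrix as $U-U'$. Hence $\mathbb E\|Y\|_2^2=\sigma^2$ and $\mathbb E[Y^\top QY]\le1$.

Put $r=1\vee(Y^\top QY)^{1/2}$, so that $Y/r\in\mathcal L$ and $\mathbb Er\le2$. The definition of $\Xi_{\mathcal L}$ gives $\beta\|Y\|_1\le r\,\Xi_{\mathcal L}(\beta)+\frac H2\|Y\|_2^2$. By (8),
$$\beta\,\mathcal E(F_k)\le2^{-k}\big(8\,\Xi_{\mathcal L}(\beta)+2H\sigma^2\big).$$
Now sum, using $F\le\sum_{k\ge0}2^{(k+1)/2}F_k$. ∎

*Proof of Theorems 4 and 7.* Fix $\lambda>0$. A deterministic proper learner assigns a point of $\mathcal W$ to each history of losses. These learners form a product of copies of $\mathcal W$, which is convex and compact in the product topology.

Let $P$ be a finitely supported law on pairs $(f_{1:n},u_{1:n})$. The payoff
$$\mathbb E_P\big[\mathrm{Reg}(u_{1:n})-\lambda\,\mathrm{TV}(u_{1:n})\big]$$
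is convex and continuous in the learner, and affine in $P$. By Fan's theorem, it suffices to bound it for each $P$ using a learner that knows $P$. A single learner then satisfies the same bound on every pair $(f_{1:n},u_{1:n})$.

Let $\mathcal F_t$ be generated by $f_1,\dots,f_t$, and play $x_t=\mathbb E[u_t\mid\mathcal F_{t-1}]\in\mathcal W$. Let $\sigma_t^2$ and $\mathcal E_t$ denote $\sigma^2$ and $\mathcal E$ for the conditional law of $u_t$ given $\mathcal F_{t-1}$. The gradient $\nabla f_t(x_t)$ is $\mathcal F_t$-measurable, so A1 gives
$$\mathbb E\big[f_t(x_t)-f_t(u_t)\big]\le\mathbb E\big\|x_t-\mathbb E[u_t\mid\mathcal F_t]\big\|_1-\tfrac H4\mathbb E\sigma_t^2 .$$

For each $(i,\theta)$, apply Lemma 15 to the bits $b_t=\mathbf 1\{u_t[i]>\theta\}$. These satisfy
$$x_t[i]-\mathbb E[u_t[i]\mid\mathcal F_t]=\int(p_t-q_t)\,d\theta,\qquad|u_t[i]-u_{t-1}[i]|=\int|b_t-b_{t-1}|\,d\theta .$$
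Integrating over $\theta$ and summing over $i$, the payoff is at most
$$\sum_{t=1}^n\mathbb E\Big[\frac6{\sqrt t}\,\mathcal E_t(I/2)+\frac{10}\lambda\,\mathcal E_t(h/5)-\frac H4\sigma_t^2\Big].\tag{10}$$

Both $I/2$ and $h/5$ are at most $\bar p^{3/4}$. Apply Lemma 17 to them with $\beta=t^{-1/2}$ and $\beta=1/\lambda$, respectively. The variance terms cancel, since $(6+10)/64=1/4$.

Part (b) of that lemma gives the bound in Theorem 7. When $\Xi_{\mathcal L}=\Xi$, this bound is $O(\Psi(\lambda,\mathrm{TV}(u_{1:n})))$. Lemma 14 and Theorem 2 then give $R_n=\Theta(\Phi_n)$.

For Theorem 4, use part (a). By (5), $I/2$ satisfies its hypothesis with $A=\sqrt\ell$. Since $d^{2/\ell}\le e^2$, the function $h/5$ satisfies it with $A=e^2\ell$. Thus (10) yields a learner with
$$\mathrm{Reg}(u_{1:n})\le\lambda\,\mathrm{TV}(u_{1:n})+O(\sqrt\ell)\,S_n+O(\ell)\,n\,\Xi(1/\lambda).$$
Set $\lambda=\sqrt\ell\,\lambda'$. Lemma 12(a) gives $\ell\,\Xi(1/\lambda)\le\sqrt\ell\,\Xi(1/\lambda')$, so the regret is at most $O(\sqrt\ell)\,\Psi(\lambda',\mathrm{TV}(u_{1:n}))$. Lemma 14 completes the proof. ∎

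*Proof of Corollary 5.* By Lemma 13, $\Phi_n(C_n)\le7T_n(C_n)$. The first construction in Appendix B gives a segment $\mathcal S$ with $R_n(\mathcal S,C_n)\ge T_n(C_n)/64$. Now apply Theorem 4. ∎

*Proof of Proposition 6.* Index the coordinates by $(s,r)\in\{\pm1\}^b\times[2^b]$. Split the rounds into $M$ equal blocks, and each block into $b$ parts of length $L=n/(Mb)$. In part $a$ of each block, play
$$f_t(x)=\tfrac{\epsilon_t}2\sum_{s,r}s_a\,x[s,r]+\tfrac14\|x\|_2^2,$$
with independent uniform signs $\epsilon_t$. These losses satisfy A1, and every learner has nonnegative expected loss.

In each block, choose $s_a$ opposite in sign to the sum of the $\epsilon_t$ in part $a$. Let the comparator be uniform on $\{s\}\times[2^b]$. Its variation is at most $2M$, and its expected loss is at most
$$-\tfrac14Mb\sqrt L+\frac n{4\sqrt d}\le-\tfrac14\sqrt{nMb}+\tfrac14\sqrt n\le-\tfrac18\sqrt{nMb}.$$

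On the other hand, $\Xi(\beta)\le2\beta$ gives $S_n\le4\sqrt n$ and $T_n(2M)\le2\sqrt{nM}$. Hence $\Phi_n(C_n)\le6\sqrt{nM}$, which proves the first claim. The second follows from Theorem 7, because the chord profile of a segment in $\mathcal W$ is at most $\Xi$. ∎

*Proof of Corollary 8.* Let $\mathcal V$ be the span of the chords, and let $\Pi$ be the orthogonal projection onto it. The chords contain a neighborhood of $0$ in $\mathcal V$, so
$$\kappa=\max_{\epsilon\in\{\pm1\}^d}\|\Pi\epsilon\|_2^2.$$
This is at most $d$, and at least its average over $\epsilon$, which is $\dim\mathcal V$.

Take $\mathcal L=\mathcal V$, for which $\Xi_{\mathcal L}(\beta)=\kappa\beta^2/(2H)$. Theorem 7 gives
$$R_n(\mathcal W,C_n)\le\lambda C_n+O(\kappa/H)\big(\ln(en)+n/\lambda^2\big).$$
Taking the infimum over $\lambda>0$ proves the upper bound.

For the lower bound, there is $\beta_0\in(0,1]$ such that $\Xi(\beta)=\kappa\beta^2/(2H)$ for all $\beta\le\beta_0$. So $S_n\ge\frac\kappa{4H}\ln(en)$ for large $n$.

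Let $L_*=(\kappa n/(HC_n))^{2/3}$, which is at least $\beta_0^{-2}$ when $n/C_n$ is large. The second term of the claimed rate equals $\kappa n/(HL_*)=C_n\sqrt{L_*}$. If $L_*>n$ or $C_n=0$, this term is at most $\kappa/H$ and is absorbed by the first. Otherwise, choosing $L=\lceil L_*\rceil$ shows that $T_n(C_n)$ is at least a quarter of it. Theorem 2 concludes the proof. ∎

*Proof for Example 10.* The chords are the vectors with $\sum_ii^{2a}z_i^2\le1$. For $\beta\in[n^{-1/2},1]$, let $k=\lfloor\beta^{-2/(2a+1)}\rfloor\le d$.

The vector equal to $\beta$ in its first $k$ coordinates and $0$ elsewhere is a chord, so $\Xi(\beta)\ge\frac34k\beta^2$. Maximizing the first $k$ coordinates freely, and applying Cauchy–Schwarz to the rest, gives
$$\Xi(\beta)\le k\beta^2+\beta\Big(\sum_{i>k}i^{-2a}\Big)^{1/2}.$$
With constants depending on $a$, we conclude that $\Xi(\beta)=\Theta(\beta^q)$ for $q=4a/(2a+1)$. Thus $S_n=\Theta(n^{1/(2a+1)})$.

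The two terms in $T_n$ balance at $L_*=(n/C_n)^{2/(q+1)}\ge1$, with common order $n^{1/(q+1)}C_n^{q/(q+1)}$. If $L_*\le n$, this is the order of $T_n$. Otherwise, both this quantity and $T_n$ are $O(S_n)$. Theorem 7 gives the stated rate. ∎

## D Proofs for Section 5

*Proof of Theorem 11.* The encoding satisfies
$$\delta\sum_je_{ij}(x)=x[i],\qquad\delta\sum_{i,j}|e_{ij}(x)-e_{ij}(u)|=\|x-u\|_1 .\tag{11}$$
For each $i$, at most one of the numbers $e_{ij}(x)$ is fractional. Hence
$$\delta\sum_{i,j}|e_{ij}(u_t)-\hat b_{t,ij}|\le\|u_t-x_t\|_1+d\delta .\tag{12}$$
The subgradient $\nu_t$ satisfies $\|\nu_t\|_\infty\le1$ and $\langle\nu_t,y_t-u_t\rangle\ge\|y_t-x_t\|_1$. Therefore
$$\langle\nabla f_t(x_t),x_t-u_t\rangle\le\langle\tilde g_t,y_t-u_t\rangle .\tag{13}$$

Fix $(i,j)$, drop these indices, and write $b_t=e_{ij}(u_t)$. Since $\eta_t\le1/20$, we have $|\gamma_t|\le3$. Let
$$\mathcal B(b,p)=\int_p^b(\rho(s)-\rho(p))\,ds$$
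be the Bregman divergence associated with $\rho$. It is $2\Lambda$-Lipschitz in $b$, so $\mathcal B(b,p)\le2\Lambda|b-p|$.

Step 4 is a mirror descent step on $[0,1]$. The three-point identity gives
$$\gamma_t(p_t-b_t)\le\frac{\mathcal B(b_t,p_t)-\mathcal B(b_t,p_{t+1})}{\eta_t}+\gamma_t(p_t-p_{t+1}).$$
The step changes each of $\ln(p+\alpha)$ and $\ln(1-p+\alpha)$ by at most $3\eta_t$. Thus $|p_{t+1}-p_t|\le6\eta_t(\bar p_t+\alpha)$, and the last term above is at most $18\eta_t(\bar p_t+\alpha)$.

With $\eta_0=1/20$, the step sizes satisfy $\eta_t^{-1}\le21\lambda$ and
$$0\le\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_t(\eta_t^{-2}-\eta_{t-1}^{-2})\le\eta_t/\Lambda.$$
Summation by parts now yields
$$\sum_t\gamma_t(p_t-b_t)\le\sum_t\eta_t\big(2|b_t-p_t|+18\bar p_t\big)+W,$$
where
$$W=n\alpha+40\Lambda|b_1-p_1|+42\Lambda\lambda\sum_{t\ge2}|b_t-b_{t-1}|.$$

Because $\hat b_t\in\{0,1\}$, we have $\bar p_t\le|p_t-\hat b_t|$ and
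$$(1-2\hat b_t)(p_t-b_t)=|p_t-\hat b_t|-|b_t-\hat b_t| .$$
Substitute the definition of $\gamma_t$ and use $|b_t-p_t|\le|b_t-\hat b_t|+|p_t-\hat b_t|$. The terms in $|p_t-\hat b_t|$ cancel, leaving
$$\sum_t\tilde g_t[i](p_t-b_t)\le22\sum_t\eta_t|b_t-\hat b_t|+W .$$

Multiply by $\delta$ and sum over $(i,j)$. By (11), (12), (13) and $nd\delta=D$,
$$\sum_t\langle\nabla f_t(x_t),x_t-u_t\rangle\le22\sum_t\eta_t\|x_t-u_t\|_1+O(\Lambda)\big(D+\lambda\,\mathrm{TV}(u_{1:n})\big).$$
Each $x_t-u_t$ is a chord. Subtracting $\frac H2\sum_t\|x_t-u_t\|_2^2$ and using A1 gives
$$\mathrm{Reg}(u_{1:n})\le\sum_t\Xi(22\eta_t)+O(\Lambda)\big(D+\lambda\,\mathrm{TV}(u_{1:n})\big).$$

Finally, $\eta_t\le\lambda^{-1}\vee\sqrt{\Lambda/t}$ and $D\le\frac43S_n$. By Lemma 12(a), the regret is at most $O(\Lambda)\,\Psi(\lambda,\mathrm{TV}(u_{1:n}))$. The aggregation in Lemma 14 uses only $n$, $D$ and the observed losses, so it gives the theorem. ∎
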